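# Near-Minimax Interactive Anomaly Detection on Every Known Dynamic Network Against Oblivious Attackers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Intruders move from one origin–destination (OD) pair to another when the network lets them, and bandit-based detectors try to save expert labels by exploiting this. We determine how much can be saved. There are $N$ OD pairs and $T\ge N\ge2$ labels. Abnormality scores are arbitrary but fixed before play. The benchmark is any walk through a directed, time-varying contact network that is known in advance and allows waiting. For every such network, we prove that the minimax regret equals a combinatorial quantity, its *zoning number*, up to a factor $\kappa=\exp(O(\sqrt{\log T\log\log T}))=T^{o(1)}$. A polynomial-time algorithm approximates the minimax regret within $\kappa$ and yields a detector that attains it within $\kappa$. The algorithm also handles moves with arbitrary costs, if those costs are inflated by $\kappa$ as well. Timing matters: reordering the same contacts can change the regret from $T^{3/4+o(1)}$ to $\Omega(T/\sqrt{\log T})$. For networks revealed online, we prove an upper bound under a growth condition.

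***Index Terms*—** Anomaly detection, temporal networks, adversarial bandits, minimax regret, instance optimality.

## I. INTRODUCTION

A security team can inspect only a few of the flows that it carries. Interactive anomaly detection therefore treats inspection as a bandit problem, with a reward for every inspected flow that proves abnormal. Meng *et al.* [1] bring this approach to dynamic communication networks, with one arm per OD pair. They observe that attacks form multi-step and multi-hop sequences, so that past abnormal flows point to future ones. Their detector HADDN encodes this observation as a feature. Its regret analysis assumes fixed optimal parameters, and so leaves open the question behind the design:

*When abnormality keeps changing, how much does the evolving structure of the network help a detector to keep up?*

Two obstacles stand in the way of an answer. *First*, a dynamic network is not a metric space. Contacts are directed and short-lived, and what an attacker can reach depends on their order. *Second*, the detector never learns where the attacker is. A promising flow may be a decoy, and following it uses the labels needed to watch everything else. General-purpose bounds avoid both obstacles by counting attack sequences. As we show, that count can miss the true regret by a polynomial factor.

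We answer the question network by network, for rewards that do not react to the detector. The answer is a rule for dividing space and time into zones. A zone containing $\delta^2$ contested positions is charged $\delta$ whenever the attacker enters it. We prove that the best such accounting, at the worst scale $\delta$, determines the minimax regret. Throughout, $\kappa=T^{o(1)}$ is the factor from the abstract, and $2\le N\le T$.

- **Characterization.** For every known contact network that allows waiting, the minimax regret lies between $\Psi/O(\log^2T)$ and $\kappa\Psi$, where $\Psi$ is the zoning number (Theorem 3).
- **Computation.** For every known network with nonnegative movement costs and free waiting, we compute a lower bound on the minimax regret in polynomial time. We also construct a detector whose regret against any walk is at most $\kappa$ times the sum of that bound and the walk's cost (Theorems 1–3).
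- **Order of contacts.** Two networks can have the same contacts and the same number of walks, while their regrets differ polynomially (Proposition 1).
- **Unknown networks.** If contacts are revealed online and reachability obeys a known linear growth bound, the same detector has an explicit regret bound (Corollary 1).

## II. RELATED WORK

### A. Interactive Anomaly Detection

Expert feedback has been used through online optimization [2], contextual bandits on attributed networks [3], and semi-parametric bandits on dynamic networks [1]. These methods rely on features. We set features aside to isolate the value of network structure, and we impose no statistical model on abnormality.

### B. Bandits With Moving Benchmarks

EXP4 has regret $O(\sqrt{NT\log M})$ against any $M$ sequences of arms, and EXP3.S has regret $\tilde O(\sqrt{N(S+1)T})$ against sequences with $S$ switches [4]. Zhang [5] obtains the latter rate without knowing $S$, for oblivious rewards. These bounds are nearly optimal over all benchmark classes of a given size, but need not be so for a particular network. Zheng *et al.* [6] improve on them for recurring arms under sparse losses. With full information, Markov structure in the benchmark is handled by a prior on sequences [7].

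In [8] and [9], a metric or a dynamic graph restricts the movement of the *learner*. Here it restricts only the benchmark. We know of no earlier characterization of bandit regret against the walks of an arbitrary dynamic network.

Several ingredients have precedents. Using the value of the remaining game as a potential goes back to Littlestone [10]. Our random clustering follows least-element lists [11] and exponential shifts [12], with a collision bound as in [13]. Our basic test realizes the unequal regret trade-off of Lattimore [14]. Random trials on dyadic intervals, followed by credit or amplification, appear in [5] and [15], and our last step is a form of online boosting [16].

## III. PROBLEM STATEMENT

Number all labeling interactions as rounds $1,\dots,T$, and let the arms $1,\dots,N$ be the OD pairs. We assume $2\le N\le T$. A *state* is a pair $(t,a)$ of a round and an arm.

A *dynamic network* assigns a cost $c(x,y)\in[0,\infty]$ to each step from a state $x$ to a state $y$ of the next round. Waiting on the same arm costs zero. Any other step is a *hop*. A *walk* is a sequence of states in consecutive rounds with finite total cost, and $c(u)$ denotes the cost of walk $u$. A *full walk* covers all rounds and is written $u_1,\dots,u_T$. A *contact network* has all costs in $\{0,\infty\}$. For example, a hop from OD pair $(i,j)$ to $(j,k)$ may be allowed only when $j$ contacts $k$.

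Rewards $r_t(a)\in[0,1]$ are fixed before play, that is, they are *oblivious*. In round $t$ the detector picks any arm $a_t$ and sees only $r_t(a_t)$. Define

$$\mathrm{Reg}(u)=\sum_{t}r_t(u_t)-\mathbb E\sum_t r_t(a_t),\qquad R^*(c)=\inf_{\text{detector}}\ \sup_{r,\,u}\ [\mathrm{Reg}(u)-c(u)], \tag{1}$$

where $u$ ranges over full walks. For a contact network, $R^*$ is the usual minimax regret against all feasible attack sequences. Our problem is the following.

*Given any dynamic network $c$, determine $R^*(c)$ and construct a detector that nearly attains it.*

**TABLE I. Recurring symbols**

| Symbol | Meaning |
|---|---|
| $L$ | $\lceil\log_2T\rceil+1$, which is at least 2 |
| $\kappa$ | $\exp(C\sqrt{L\log L})$; the absolute constant $C$ may grow between statements |
| $\delta$ | a scale, always a power of two with $\delta\ge1$ |
| $\Psi$ | the zoning number |
| $V(x)$ | regret certified from state $x$ |

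We use one published lower bound [4, Theorem 5.1]. For $N\ge2$ arms and $\tau$ rounds, some distribution over rewards gives every learner expected regret at least $\frac1{20}\min\{\sqrt{N\tau},\tau\}$ against the best arm. Since waiting is free,

$$R^*(c)\ge\sqrt{NT}/20. \tag{2}$$

## IV. THE ZONING FRAMEWORK

### A. Zones

A state in a set $Z$ is *contested in $Z$* if $Z$ contains another state of the same round.

*Definition 1:* A *$\delta$-zoning* gives every state a tag and declares some states *ignored*. A *zone* consists of the non-ignored states with one tag, and each zone must have at most $\delta^2$ contested states. For a sequence of arms $u$,

$$\mathrm{cost}_\delta(u)=\delta\cdot\#\{t:\ (t,u_t),(t+1,u_{t+1})\text{ have different tags}\}+\#\{t:\ (t,u_t)\text{ is ignored}\}.$$

*Definition 2:* The *zoning number* of a contact network is

$$\Psi=\sqrt{NT}+\max_\delta\ \inf_{\text{random }\delta\text{-zonings}}\ \max_{\text{full walks }u}\ \mathbb E\,\mathrm{cost}_\delta(u).$$

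For $\delta\ge\sqrt{NT}$, the trivial zoning, with one tag and nothing ignored, has cost zero.

### B. Solution Outline

An ordinary bandit on $N$ arms and $\tau$ rounds has $N\tau$ contested states and regret about $\sqrt{N\tau}$. This explains the price $\delta$ of a zone. It is less clear why this accounting should be necessary, or why it should be sufficient when zone changes are never announced.

Section V proves necessity. Either the near future of a state fits into a small zone, or an attacker can extract additional regret from that state. Section VI proves sufficiency. The detector searches large zones at a low rate and reinvests its confirmed gains in the smaller zones that produced them.

## V. CONSTRUCTING THE ZONES

### A. Certifying Regret

Let $x$ be a state of round $s$. Consider a distribution over pairs consisting of rewards for rounds $s+1,\dots,T$ and a walk from $x$ to round $T$. We say that $x$ *forces* $v$ if, under some such distribution, every detector satisfies

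$$\mathbb E[\text{walk's reward}-\text{walk's cost}-\text{detector's reward}]\ge v$$

over those rounds.

Working backward in time, we compute a number $V(x)$ that $x$ forces. In round $T$, set $V=0$. If $V$ is known after round $s$, then $x$ forces

$$v=\max_y\{V(y)-c(x,y)\}, \tag{3}$$

by giving zero rewards in round $s+1$ and continuing from the best successor $y$. We then try to raise $v$.

Fix $\rho>0$. A nontrivial walk $u$ from $x$ to $y$ is *short* if $c(u)+v-V(y)\le\rho$. The trivial walk at $x$ is also short. Let $u^*$ be a short walk that ends as late as possible.

**Peeling.** Initially no state is marked. A state is *free* if it is unmarked and not on $u^*$. Run a stage for each $\ell=2^{L-1},\dots,2,1$ with $\ell\ge120\rho$, in decreasing order. In stage $\ell$, as long as some short walk contains $\ell$ free states, mark $\ell$ of them and call them a *piece*. The stage *overflows* if its $n$ pieces satisfy $n\ell\ge10^4\rho^2$.

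*Lemma 1:* If some stage overflows, then $x$ forces $v+\rho$. Otherwise, let $K$ consist of $u^*$ and the marked states. Then $K$ has at most $2\cdot10^4L\rho^2$ contested states, and every short walk has at most $240\rho$ states outside $K$.

*Proof:* Suppose no stage overflows. At most $10^4L\rho^2$ states are marked, and $K$ has at most twice that many contested states. If no stage is run, then $T<120\rho$. Otherwise the last stage has $\ell=1$ or $\ell<240\rho$, and it leaves fewer than $\ell$ free states on each short walk. This proves the second claim.

Now suppose stage $\ell$ overflows, with pieces $P_1,\dots,P_n$ taken from short walks $u^1,\dots,u^n$. When the stage began, each short walk had fewer than $2\ell$ free states. Hence $u^i$ contains fewer than $\ell$ states of the other pieces of this stage. Put $\varepsilon=10\rho/\ell\le1/12$ and define $n+1$ worlds, each with a first phase of independent Bernoulli rewards.

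- In world $0$, states in $P_1,\dots,P_n$ have mean $\frac12-\varepsilon$ and all others have mean $\frac12$. The benchmark follows $u^*$.
- World $i$ is the same, except that states in $P_i$ have mean $\frac12+3\varepsilon$. The benchmark follows $u^i$.

In each world the first phase ends when its short walk ends, say at $y$. Play then continues with an independent draw from the distribution by which $y$ forces $V(y)$. World $0$ has the longest first phase.

Let $N_i\le\ell$ count the detector's choices in $P_i$. Put $z_i=\mathbb E_0N_i$, and let $\bar z$ be the average of the $z_i$. The first-phase regret in world $0$ is $\varepsilon n\bar z$.

Up to the end of $u^i$, the relative entropy of the observations in world $0$ with respect to world $i$ is

$$z_i\,\mathrm{kl}(\tfrac12-\varepsilon,\tfrac12+3\varepsilon)\le z_i\frac{16\varepsilon^2}{3/16}\le86\varepsilon^2z_i.$$

Pinsker's inequality gives $\mathbb E_iN_i\le z_i+\ell\varepsilon\sqrt{43z_i}$. In world $i$, the benchmark's expected reward exceeds the level of $\frac12$ per round by at least $3\varepsilon\ell-\varepsilon\ell$. The first-phase regret there is therefore at least

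$$2\varepsilon\ell-3\varepsilon z_i-20\varepsilon^2\ell\sqrt{z_i}.$$

Choose world $0$ with probability $4/5$, and otherwise a uniformly random other world. By concavity and $4n-3\ge n$, the expected first-phase regret is at least

$$\tfrac15\left(\varepsilon n\bar z-20\varepsilon^2\ell\sqrt{\bar z}+2\varepsilon\ell\right)\ge\tfrac15\left(2\varepsilon\ell-\frac{100\varepsilon^3\ell^2}{n}\right)=\tfrac15\left(20\rho-\frac{10^5\rho^3}{n\ell}\right)\ge2\rho.$$

In every world, shortness shows that the continuation value minus the first-phase cost is at least $v-\rho$. The total is at least $v+\rho$. □

Starting from (3), run peeling separately for each $\rho=\delta/(150L)$ with $\delta<\sqrt{NT}$. Whenever a stage overflows, raise $v$ by that $\rho$ and start again. A forced value is at most $T$, so there are at most $150LT$ increases. When no stage overflows, set $V(x)=v$ and record the sets $K$ as $K_{x,\delta}$.

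A short walk with $\ell$ free states can be found by dynamic programming over pairs (state, number of free states visited). The computation thus takes polynomially many arithmetic operations.

### B. From Local Covers to Zones

*Lemma 2:* Give every step a length in $[0,\infty]$, and let $\Lambda(u)$ be the length of walk $u$. Fix $\delta$ and put $\rho=\delta/(150L)$. Suppose that each state $x$ has a set $K_x$ with at most $\delta^2$ contested states, such that every walk from $x$ of length at most $\rho$ has at most $\delta$ states outside $K_x$. Then there is a random $\delta$-zoning with

$$\mathbb E\,\mathrm{cost}_\delta(u)\le1950L^2\Lambda(u)+5L\delta$$

for every full walk $u$ of finite length.

*Proof:* Let $d(x,y)$ be the least length of a walk from $x$ to $y$, with $d(y,y)=0$. Put $\beta=6L/\rho$, and draw independent standard exponential variables $E_x$. Tag $y$ with the state $x$ minimizing $E_xe^{\beta d(x,y)}$, and ignore $y$ if $y\notin K_x$. Each zone lies in one $K_x$, so this is a $\delta$-zoning.

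The tag of $y$ is $x$ with probability $e^{-\beta d(x,y)}/Z(y)$, where $Z(y)=\sum_xe^{-\beta d(x,y)}\in[1,NT]$. Call $y$ *far* if its distance from its tag exceeds $\rho/2$. This has probability at most $NTe^{-3L}\le1/T$.

Consider a step from $y$ to $y'$ of length $l$. Set

$$w_x=e^{-\beta d(x,y)},\qquad w'_x=e^{-\beta(d(x,y')-l)}\ge w_x.$$

If $w_x>0$, both states receive tag $x$ with probability

$$\Big(\sum_z\max\{w_z/w_x,\ w'_z/w'_x\}\Big)^{-1}\ge\frac{w_x}{\sum_zw'_z}.$$

Summing over $x$, the tag changes with probability at most

$$1-\frac{Z(y)}{e^{\beta l}Z(y')}\le\beta l+\ln\frac{Z(y')}{Z(y)}.$$

The number $H$ of tag changes along $u$ therefore satisfies $\mathbb EH\le\beta\Lambda(u)+2L$.

Cut $u$ into at most $1+H+2\Lambda(u)/\rho$ segments, each with a constant tag and length at most $\rho/2$. In a segment with tag $x$, take the first state that is not far, if there is one. A shortest walk from $x$ to this state, followed by the rest of the segment, has length at most $\rho$. So the segment has at most $\delta$ ignored states that are not far. Altogether,

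$$\mathbb E\,\mathrm{cost}_\delta(u)\le2\delta(\beta\Lambda(u)+2L)+\delta+300L\Lambda(u)+1.$$

Substituting $\delta\beta=900L^2$ and using $L\ge2$ gives the claim. □

*Theorem 1:* For every dynamic network, polynomially many arithmetic operations suffice to compute a number $\hat R$ and to sample, for each $\delta$, a $\delta$-zoning, such that

$$\sqrt{NT}/20\le\hat R\le R^*(c),\qquad \mathbb E\,\mathrm{cost}_\delta(u)\le2000L^2(\hat R+c(u))$$

for all full walks $u$.

*Proof:* Let $\hat R=\max\{\sqrt{NT}/20,\ \max_aV(1,a)\}$. The forcing property and (2) give $\hat R\le R^*(c)$.

For $\delta\ge\sqrt{NT}$, use the trivial zoning. Otherwise, give the step from $x$ to $y$ the length $c(x,y)+V(x)-V(y)$, which is nonnegative by (3). The walks from $x$ of length at most $\rho$ are exactly its short walks. For $\rho=\delta/(150L)$ we have $2\cdot10^4L\rho^2\le\delta^2$ and $240\rho\le\delta$. By Lemma 1, the sets $K_{x,\delta}$ satisfy the hypothesis of Lemma 2. Lengths telescope, so $\Lambda(u)\le c(u)+\hat R$. Finally, $5L\delta\le100L\hat R\le50L^2\hat R$. □

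## VI. DETECTION FROM ZONES

Put $h=\lceil\sqrt{L/\log_2L}\rceil\le L$. Let $B$ be the least power of two with $B^{2h}\ge NT$, and let $\delta_j=B^j$. Then

$$2\le B\le\min\{2T^{1/h},2^{L-1}\},\qquad\sqrt{NT}\le\delta_h\le2^h\sqrt{NT}.$$

Pad the timeline with empty rounds to length $2^{L-1}$, so that dyadic intervals have $L$ possible lengths.

Fix a $\delta_j$-zoning for each $0\le j<h$, and discard every state ignored by any of them. A *level-$j$ zone* is a class of remaining states that share their tags at all scales $\delta_j,\dots,\delta_{h-1}$. At level $h$ there is a single zone. These zones are nested, and a level-$j$ zone has at most $\delta_j^2$ contested states. At level $0$ there are none, since no set has exactly one contested state.

The *type* of a remaining state is the least $k\in\{1,\dots,h-1\}$ for which it is contested in its level-$k$ zone, or $h$ if there is no such $k$. Let $X_k$ be the set of states of type $k$. Two facts follow.

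- **(Z1)** A state in $X_k$ is the only state of its round in its level-$(k-1)$ zone.
- **(Z2)** For $j\ge k$, a level-$j$ zone contains at most $\delta_j^2$ states of $X_k$.

Fix any sequence of arms $u$. For an interval $I$, let $m(I)$ be the number of discarded states of $u$ in $I$, plus $\sum_{j<h}\delta_j$ times the number of its scale-$\delta_j$ tag changes inside $I$. The values of $m$ on disjoint subintervals of $I$ sum to at most $m(I)$. If $m(I)<\delta_j$, all remaining states of $u$ in $I$ lie in one level-$j$ zone. Write $m$ for the value on the whole timeline, so that $m\le\sum_{j<h}\mathrm{cost}_{\delta_j}(u)$.

We first build an *improver*. It is given a fixed baseline sequence of arms $b_t$, revealed online, and proposes an arm $y_t$ in each round. An independent coin of bias $\theta\in(0,1]$ then decides whether it sees $r_t(y_t)$. Its *gain* is $\sum_t(r_t(y_t)-r_t(b_t))$. Unless told otherwise, it proposes $b_t$. For a set $Q$ of states, the advantage of $u$ in $Q$ is

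$$D(Q)=\sum_{t:(t,u_t)\in Q}(r_t(u_t)-r_t(b_t)).$$

Fix a type $k$. For $k-1\le j\le h$, we define a procedure $\mathrm{Probe}_j(Q,I)$, where $I$ is a dyadic interval and $Q\subseteq X_k$ lies in $I$. The procedure may declare *success*, after which it stops. With $e=j-k+1$, put

$$G_j=\frac{2^{1-e}\sqrt B\,\delta_j}{\theta},\qquad\gamma_j=\frac{2^{-1-e}}{\sqrt B\,\delta_j},\qquad A_j=\frac{25L(20L^3)^e\sqrt B\,\delta_j}{\theta}.$$

We prove the following two properties by induction on $j$.

- **(P1)** The expected gain is always at least $G_j\Pr(\text{success})-\gamma_j|Q|$.
- **(P2)** If $|Q|\le B\delta_j^2$, $m(I)<\delta_j$ and $D(Q)\ge A_j$, then $\Pr(\text{success})\ge1/(4L)$.

### A. The Wealth Test

Call the intersections of $Q$ with the level-$(k-1)$ zones *strands*. By (Z1), a strand has at most one state per round. Put $\eta=1/(2\sqrt B\,\delta_{k-1})$.

**Algorithm 1: $\mathrm{Probe}_{k-1}(Q,I)$.** Give each strand $z$ wealth $w_z=2$. In each round of $I$:

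1. If more than $1/\eta$ strands have a state in this round, skip the round.
2. Select at most one of these strands, taking $z$ with probability $\eta w_z/3$.
3. If $z$ is selected, draw a fair sign $\sigma$. Propose the arm of $z$ if $\sigma=1$, and $b_t$ otherwise.
4. If $z$ is selected and the reward is seen, put $\xi=\sigma r_t(y_t)$ and $w_z\leftarrow\max\{2,\ w_z^2/(w_z-\xi)\}$.
5. Declare success if $\sum_z(w_z-2)\ge1/\eta$.

Before success, the probabilities in step 2 sum to at most $(\eta/3)(2/\eta+1/\eta)=1$.

*Lemma 3:* $\mathrm{Probe}_{k-1}$ satisfies (P1) and (P2).

*Proof:* An update raises $w$ by at most $\xi+3/w$. Indeed,

$$\frac{w^2}{w-\xi}-w=\xi+\frac{\xi^2}{w-\xi}\le\xi+\frac2w.$$

If the floor at 2 is used instead, then $w<3$, and the increment is at most $0\le\xi+3/w$.

In an unskipped round, let $d_z$ be the reward of the arm of $z$ minus that of $b_t$. Strand $z$ contributes $\eta w_zd_z/6$ to the expected gain. Its expected wealth increment is at most $\theta(\eta w_zd_z/6+\eta)$. Summing over rounds and strands,

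$$\frac{\Pr(\text{success})}{\eta}\le\mathbb E\sum_z(w_z^{\rm final}-2)\le\theta\,(\mathbb E\,\text{gain}+\eta|Q|).$$

This is (P1).

Under the hypotheses of (P2), all states of $u$ in $Q$ belong to one strand $z$. By (Z1), whenever $z$ has a state, $u$ either occupies it or is at a discarded state. The latter happens fewer than $\delta_{k-1}$ times. At most $\eta|Q|\le\sqrt B\delta_{k-1}/2$ rounds are skipped. The sum $D'$ of $d_z$ over unskipped rounds therefore satisfies

$$D'\ge A_{k-1}-\delta_{k-1}-\tfrac12\sqrt B\,\delta_{k-1}\ge\frac{12L}{\theta\eta}\ge\frac6{\theta\eta}\ln\frac2\eta,$$

where we used $2/\eta\le4\delta_h\le2^{2L+1}$.

An update gives $1/w_{\rm new}\le1/w-\xi/w^2$. So, while the test runs, each such round multiplies the conditional expectation of $1/w_z$ by at most $1-\theta\eta d_z/6\le e^{-\theta\eta d_z/6}$. The $d_z$ are deterministic, and hence

$$\mathbb E[\mathbf 1\{\text{failure}\}/w_z^{\rm final}]\le\tfrac12e^{-\theta\eta D'/6}\le\eta/4.$$

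On failure, $w_z<2+1/\eta\le2/\eta$. The failure probability is thus at most $1/2$. □

### B. Nested Probes

**Algorithm 2: $\mathrm{Probe}_j(Q,I)$ for $j\ge k$.**

1. Choose a power of two $\tau\le|I|$ uniformly, and cut $I$ into chunks of length $\tau$.
2. Assign the level-$j$ zones independently and uniformly to $B$ groups. Let $Q_i$ be the part of $Q$ in group $i$, truncated to its first $3\delta_j^2$ states in time order. Set $s_i=0$.
3. For each chunk $I'$, select at most one group, taking $i$ with probability $(1+s_i)/(2B)$. Run a fresh $\mathrm{Probe}_{j-1}(Q_i\cap I',I')$, and increase $s_i$ by one if it succeeds.
4. Declare success when $\sum_is_i=B$.

Before success, the probabilities in step 3 sum to less than one.

We need the following counting fact:

> **(C)** For any $a>1$, there is a length $\tau$ such that at least $(D(Q)/a-1)/L$ dyadic subintervals $I'$ of $I$ with that length have $D(Q\cap I')\ge a$.

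To see this, start from $I$ and halve every interval whose advantage is at least $a$. Single rounds are never split. If $n$ intervals are split, the $n+1$ final intervals each have advantage below $a$, so $n>D(Q)/a-1$. The split intervals have at most $L$ different lengths.

*Lemma 4:* $\mathrm{Probe}_j$ satisfies (P1) and (P2) for all $k\le j\le h$.

*Proof:* Let $s$ be the final value of $\sum_is_i$. Apply (P1) at level $j-1$ in each chunk, and bound each counter by its final value. The expected gain is at least

$$G_{j-1}\mathbb Es-\frac{\gamma_{j-1}}{2B}\,\mathbb E\sum_i(1+s_i)|Q_i|\ \ge\ \Big(G_{j-1}-\frac{3\delta_j^2\gamma_{j-1}}{2B}\Big)\mathbb Es-\gamma_j|Q|.$$

By the definitions, the bracket is at least $G_{j-1}/2$. Also $\mathbb Es\ge B\Pr(\text{success})$ and $G_j=BG_{j-1}/2$. This proves (P1).

Assume the hypotheses of (P2). All states of $u$ in $Q$ lie in one level-$j$ zone, which has at most $\delta_j^2$ states in $Q$ by (Z2). Let $i$ be its group. Other zones add at most $|Q|/B\le\delta_j^2$ states to this group in expectation. With probability at least $1/2$, the group is therefore not truncated.

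Independently, with probability at least $1/L$, the length $\tau$ is the one supplied by (C) for $a=A_{j-1}$. Condition on choices for which both events hold.

Fewer than $3B$ chunks have $|Q_i\cap I'|>B\delta_{j-1}^2$, and fewer than $B$ have $m(I')\ge\delta_{j-1}$. Since $A_j=20L^3BA_{j-1}$, at least

$$\frac{20L^3B-1}{L}-4B\ge16BL^2$$

chunks satisfy all hypotheses of (P2) at level $j-1$ for group $i$.

Consider the harmonic sum $\sum_{n=1}^{s_i}1/n$, which never exceeds $1+\ln B\le L$. In each of these chunks, unless the procedure has already succeeded, its conditional expected increase is at least

$$\frac{1+s_i}{2B}\cdot\frac1{4L}\cdot\frac1{1+s_i}=\frac1{8BL}.$$

Hence $16BL^2\Pr(\text{failure})/(8BL)\le L$, and the conditional failure probability is at most $1/2$. Removing the conditioning gives (P2). □

The improver chooses $k\in\{1,\dots,h\}$ and one of the $L$ dyadic lengths uniformly. It runs $\mathrm{Probe}_h(X_k\cap I,I)$ on every dyadic interval $I$ of that length.

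*Lemma 5:* Let $D=\sum_t(r_t(u_t)-r_t(b_t))$, $W=\delta_h+m$ and $\alpha=50h^2L^4(40L^3)^h$. The improver's expected gain is at least $D/\alpha-2\sqrt B\,W/\theta$.

*Proof:* Whatever it chooses, the negative terms in (P1) total at most $\gamma_hNT\le\delta_h$. This proves the claim if $D\le m$.

Otherwise, some type has $D(X_k)\ge(D-m)/h>0$. The size condition of (P2) always holds at level $h$. By (C), at some length at least

$$F=\frac1L\Big(\frac{D-m}{hA_h}-1\Big)-\frac m{\delta_h}$$

intervals satisfy all its hypotheses. This type and length are chosen with probability $1/(hL)$. The expected gain is therefore at least $G_hF/(4hL^2)-\delta_h$. Now use

$$\frac{G_h}{A_h}\ge\frac2{25L(40L^3)^h},\qquad G_h\le\frac{\sqrt B\,\delta_h}\theta.$$

The resulting bound is at least $(D-m)/\alpha-\sqrt B\,W/\theta-\delta_h$, which implies the claim. □

### C. Boosting and the Regret Bound

An improver recovers only a $1/\alpha$ share of the advantage. We stack improvers to recover the rest. Put $J=\alpha L$ and $\theta_p=(1-1/\alpha)^{J-p}/(2\alpha)$ for $0\le p\le J$.

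**Algorithm 3: The detector.** Run $J$ improvers with independent randomness. In round $t$:

1. Set $y_t^0=1$. For $p=1,\dots,J$, improver $p$ takes $y_t^{p-1}$ as its baseline and proposes $y_t^p$.
2. Toss independent coins with biases $\theta_1,\dots,\theta_J$.
3. Play $y_t^p$ for the lowest $p$ whose coin shows heads. If there is none, play $y_t^J$.
4. Show the reward to that lowest improver, if there is one. Show the value $0$ to every other improver whose coin shows heads.

*Theorem 2:* Suppose Algorithm 3 is given a $\delta_j$-zoning for each $j<h$, possibly random. For all oblivious rewards and every sequence of arms $u$,

$$\mathrm{Reg}(u)\le\kappa\Big(\sqrt{NT}+\max_{j<h}\mathbb E\,\mathrm{cost}_{\delta_j}(u)\Big).$$

The algorithm runs in polynomial time. It needs the tags and ignored states of round $t$ only when that round begins.

*Proof:* Condition on the zonings. Improver $p$ faces the rewards

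$$r_t^p=r_t\cdot\mathbf 1\{\text{no coin below }p\text{ shows heads in round }t\}.$$

These rewards and its baseline depend only on the lower improvers and their coins. Conditional on those, both are fixed, so Lemma 5 applies.

Let $R_p=\mathbb E\sum_t(r_t(u_t)-r_t(y_t^p))$ and $\pi_p=\prod_{1\le q<p}(1-\theta_q)$. Since $\sum_{q\ge1}\theta_q\le1/2$, we have $\pi_p\ge1/2$. The coins of a round are independent of that round's proposals. Taking expectations in Lemma 5 gives

$$\pi_p(R_{p-1}-R_p)\ge\pi_pR_{p-1}/\alpha-2\sqrt B\,W/\theta_p.$$

As $\theta_{p-1}=(1-1/\alpha)\theta_p$, it follows that

$$\theta_pR_p\le\theta_{p-1}R_{p-1}+4\sqrt B\,W.$$

Moreover, $\theta_0R_0\le e^{-L}T\le1$. Thus $\theta_pR_p\le5J\sqrt B\,W$ for every $p$. The regret of the arms actually played is

$$\sum_{p=1}^J\pi_p\theta_pR_p+\pi_{J+1}R_J\le(J+2\alpha)\,5J\sqrt B\,W\le10J^2\sqrt B\,W.$$

Our choice of $h$ makes each of $J$, $B$ and $2^h$ at most $\exp(O(\sqrt{L\log L}))$. Averaging over the zonings gives the bound.

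Each round processes at most $N$ states at each of $h+1$ levels in each of $J$ improvers. Types, group assignments and truncations can all be determined as the states arrive. □

### D. The Minimax Regret

*Theorem 3:* Let $2\le N\le T$, let rewards be oblivious, and let $c$ be any dynamic network with free waiting, known in advance. Polynomially many arithmetic operations suffice to compute a number $\hat R\le R^*(c)$ and to run a detector satisfying

$$\mathrm{Reg}(u)\le\kappa(\hat R+c(u))$$

for all rewards and all full walks. In particular, $R^*(\kappa c)/\kappa\le\hat R\le R^*(c)$. For every contact network,

$$\frac{\Psi}{2005L^2}\le R^*\le\kappa\Psi,\qquad\hat R\le R^*\le\kappa\hat R.$$

*Proof:* Give the zonings of Theorem 1 to Algorithm 3, apply Theorem 2, and absorb logarithmic factors into $\kappa$. In a contact network, all walks cost zero. Theorem 1 then gives $\Psi\le(20+2000L^2)\hat R\le2005L^2R^*$. Theorem 2, applied to zonings approaching the infima in Definition 2, gives $R^*\le\kappa\Psi$. □

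## VII. CONSEQUENCES

We now ask whether the order of contacts matters, and what can be guaranteed when future contacts are unknown.

### A. The Order of Contacts

Identify $N=2^n$ arms with $\mathbb F_2^n$. Divide time into periods $0,\dots,N-1$ of $K$ rounds each, so that $T=NK$. Let $z_1,\dots,z_{N-1}$ list the nonzero vectors. The only hops allowed are from $a$ to $a+z_i$, on entering period $i$.

For every ordering, each pair of arms is in contact exactly once, and there are $N2^{N-1}$ full walks. Neither the aggregated graph nor the EXP4 bound distinguishes the orderings.

*Proposition 1:*

(a) If $z_i$ is the binary expansion of $i$, then $N\sqrt K/20\le R^*\le\kappa N\sqrt K$.

(b) If $z_i=\omega^i$ for a primitive element $\omega$ of $\mathbb F_{2^n}$, then $R^*\ge\frac1{80}\min\{NK,\ N\sqrt{NK/n}\}$.

For $K=N$, these regrets are $T^{3/4+o(1)}$ and $\Omega(T/\sqrt{\log T})$, respectively.

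*Proof:* (a) The lower bound is (2). For the upper bound, we exhibit zonings.

If $\delta^2<2K$, use one zone per arm and period. No state is contested, and the cost is at most $\delta N\le2N\sqrt K$.

Otherwise, let $q\le N$ be the largest power of two with $2q^2K\le\delta^2$. Cut time into aligned blocks of $q$ periods. The hop vectors used inside a block differ only in their lowest $\log_2q$ bits, so they span a subspace of size at most $2q$. Take as zones the cosets of this subspace during the block. Each zone has at most $2q^2K$ states, and a walk changes zones only between blocks.

If $q=N$, the cost is zero. If $q<N$, then $\delta<2q\sqrt{2K}$, and the cost is at most $\delta N/q\le3N\sqrt K$. Hence $\Psi\le4N\sqrt K$, and Theorem 3 applies.

(b) Any $n$ consecutive powers of $\omega$ form a basis. In each block of $2n$ periods, a walk can therefore reach any arm and spend the last $n$ periods there. Put an independent copy of the lower-bound distribution of [4] in those last periods, and zero rewards elsewhere. There are at least $N/(4n)$ complete blocks, and each contributes at least $\frac1{20}\min\{nK,\sqrt{NnK}\}$. □

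### B. Networks Revealed Online

*Corollary 1:* Let $2\le N\le T$. Suppose the contact network and the rewards are fixed before play, but the contacts into round $t$ are revealed only when that round begins. Suppose that, from any state and for all $r,\tau\ge1$, at most $gr+\mu\tau$ other arms are reachable within $\tau$ rounds using at most $r$ hops. Given $g\ge1$, $\mu\ge0$ and $S$, a polynomial-time detector has

$$\mathrm{Reg}(u)\le\kappa\sqrt{T(N+gS+\mu T)}$$

for every full walk with at most $S$ hops.

*Proof:* Put $\nu=\sqrt{(N+gS+\mu T)/T}$. Give a waiting step length $\nu$ and an allowed hop length $\nu+g/\nu$. For $\delta<\sqrt{NT}$, put $\rho=\delta/(150L)$, and let $K_x$ contain all states within distance $\rho$ from $x$.

These states are reached within $\rho/\nu$ rounds and $\rho\nu/g$ hops. Since $\mu\le\nu^2$, at most

$$(\rho/\nu)(\rho\nu+\mu\rho/\nu)\le2\rho^2$$

of them are off the arm of $x$. Thus $K_x$ has at most $4\rho^2\le\delta^2$ contested states, and Lemma 2 applies.

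The resulting tags and ignored states in round $t$ depend only on the contacts revealed by then. Also, $\Lambda(u)\le\nu T+gS/\nu\le2\nu T$ and $\delta\le\nu T$. Use trivial zonings at larger scales and apply Theorem 2. □

## VIII. CONCLUSION

For oblivious rewards and a known contact network with waiting, the difficulty of tracking abnormal flows is determined, up to $T^{o(1)}$, by how cheaply space and time can be divided into zones. One polynomial-time construction certifies the regret that an attacker can force and supplies the zones with which a detector nearly matches it.

Three questions remain. The factor $\kappa$ is large at practical horizons, and we do not know whether it can be made polylogarithmic. Our optimality theorem requires advance knowledge of the network, and Corollary 1 gives only an upper bound without it. Finally, the detector's analysis relies on obliviousness, so it makes no claim about attackers who react to inspections.
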